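\documentclass{amsart}
\usepackage{amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Complexity of AEiCP]{The Asymmetric Eigenvalue Complementarity Problem Is Polynomial on Average and PPAD-Complete in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F15, 90C33; Secondary 68Q17, 68Q25}
\keywords{Asymmetric eigenvalue complementarity problem, complementary pivoting, average-case complexity, PPAD}

\begin{abstract}
We give a deterministic Complementary Pivoting Algorithm (CPA) that solves every rational instance of the Asymmetric Eigenvalue Complementarity Problem (AEiCP) exactly. For every pair $(A,B)$ of order $n$ with $B$ positive definite, the number of pivots averaged over the $2^n$ orthants is at most $n(n-1)/2$, and each pivot takes polynomial time. Hence AEiCP is solvable in expected polynomial time under every sign-invariant distribution. In the worst case AEiCP is PPAD-complete, whereas the symmetric problem is CLS-complete. The PCP theorem for PPAD extends the hardness of AEiCP, under randomized reductions, to a constant backward error. For random orthants with biased signs, the transition from polynomial time to PPAD-hardness occurs at bias $n^{-1/2+o(1)}$.
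\end{abstract}

\maketitle

\section{Introduction}

Let $A,B\in\R^{n\times n}$, where $B$ is positive definite (PD) and possibly nonsymmetric, and put $M(\lambda)=\lambda B-A$. The Asymmetric Eigenvalue Complementarity Problem asks for $\lambda\in\R$ and $x\in\R^n$ with
\begin{equation}\label{eq:aeicp}
0\neq x\geq0,\qquad w=M(\lambda)x\geq0,\qquad x^\top w=0.\tag{AEiCP}
\end{equation}
We write SEiCP when both matrices are symmetric. The problem comes from the stability analysis of frictional contact. It always has a solution, because it is a variational inequality on the simplex $\Omega=\{x\geq0:e^\top x=1\}$, where $e$ is the all-ones vector \cite{JSRR}. Every solution is an eigenpair of a principal subpencil \cite{Seeger}, so one can be found by trying $2^n-1$ supports.

For SEiCP, any stationary point on $\Omega$ of the Rayleigh quotient $\rho(x)=x^\top Ax/x^\top Bx$ gives a solution \cite{QJH}. This fails without symmetry. Niu \cite{Niu} studies three other nonlinear programs whose global minimizers solve \eqref{eq:aeicp}, and applies accelerated difference-of-convex (DC) algorithms to them. These algorithms approach critical points, which need not be solutions.

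As \cite{Niu} points out, the available methods fall into two groups. Enumerative methods \cite{JSRR} always succeed, but become too expensive as $n$ grows. Local methods, such as semismooth Newton \cite{AS} and DC algorithms, are cheaper but can fail. To our knowledge, no method has been proved to run in polynomial time, even on average over Gaussian $A$ with $B=I$. The known NP-hardness results \cite{QJH,JSR} do not explain this: they impose an extra requirement such as $\lambda>0$, under which a solution may not exist.

In this paper we determine whether a method can be both reliable and efficient. A \emph{signature} is a matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i=\pm1$. The instance $(SAS,SBS)$ is the problem for $(A,B)$ with $\R^n_+$ replaced by the orthant $S\R^n_+$. Our results are the following.
\begin{itemize}
\item In Sections \ref{sec:cpa} and \ref{sec:general} we construct an algorithm that solves every instance exactly. For \emph{every} pair $(A,B)$, degenerate or not, it makes at most $n(n-1)/2$ pivots on average over $S$ (Theorem \ref{thm:main}). In particular, it takes expected polynomial time when $B$ is diagonal and the off-diagonal entries of $A$ are independent and symmetrically distributed.
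\item In Section \ref{sec:worst} we prove that \eqref{eq:aeicp} is PPAD-complete and SEiCP is CLS-complete (Theorem \ref{thm:worst}). Here PPAD is the complexity class of Brouwer fixed points, PLS is that of local search, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is that of gradient descent \cite{FGHS1}. So the Rayleigh quotient has no asymmetric substitute unless $\mathrm{PPAD}=\mathrm{CLS}$.
\item In Section \ref{sec:bias} we give the signs $s_i$ a bias $\beta$. The algorithm remains polynomial, with high probability, for $\beta=O(\sqrt{\log n/n})$. For every $\gamma>0$ the problem is PPAD-hard at $\beta=n^{-1/2+\gamma}\le1/2$ (Theorem \ref{thm:bias}).
\end{itemize}

The algorithm drops one complementarity condition, an idea of Lemke and Howson \cite{LH}. Its path consists of rational curves parametrized by $\lambda$. Averaging over signs is the method by which Adler and Megiddo \cite{AM}, Todd \cite{Todd}, and Adler, Karp and Shamir \cite{AKS} obtained quadratic bounds for simplex methods. Many instances in their model are infeasible or unbounded, whereas here every instance has a solution and the algorithm must find one. For the ordinary eigenpair problem, average polynomial bounds for path following are proved in \cite{ABBCS}.

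We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. Minima and positive parts of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Complementary Pivoting Algorithm}\label{sec:cpa}

Let $n\geq2$. We follow the pairs $(\lambda,x)$ with $x\in\Omega$, $w\geq0$ and $x_iw_i=0$ for all $i<n$.

\subsection{Basic polynomials}

For $J\subseteq[n-1]$, define a vector $x^J(\lambda)$ of polynomials, supported on $J\cup\{n\}$, by
\[
x^J_n=\det M_{JJ},\qquad x^J_J=-\operatorname{adj}(M_{JJ})M_{Jn},
\]
where the empty determinant is $1$. Put $w^J=Mx^J$, so that $w^J_J=0$. For $I\subseteq[n-1]$ and $j\in[n]\setminus I$, let
\[
\Delta_{I,j}(\lambda)=\det\begin{bmatrix}M_{II}&M_{In}\\ M_{jI}&M_{jn}\end{bmatrix}.
\]
Cramer's rule and Schur's formula give
\begin{equation}\label{eq:basic}
x^J_j=-\Delta_{J\setminus\{j\},j}\quad(j\in J),\qquad w^J_j=\Delta_{J,j}\quad(j\in[n]\setminus J).
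\end{equation}
The \emph{basic polynomials} of $J$ are $x^J_n$ and the $n$ polynomials in \eqref{eq:basic}. Let $P_J$ be their product. Let $\Lambda_J$ be the set of real $\lambda$ at which they are all nonnegative or all nonpositive.

We call the pencil $M$ \emph{nondegenerate} if every $P_J$ is a nonzero polynomial with no multiple real root. Section \ref{sec:general} removes this assumption.

\begin{lemma}\label{lem:path}
Let $M$ be nondegenerate.
\begin{itemize}
\item[(i)] For every real $\lambda$, the vector $x^J(\lambda)$ is nonzero and spans the space of vectors $x$ supported on $J\cup\{n\}$ with $(M(\lambda)x)_J=0$.
\item[(ii)] $\Lambda_J$ is a finite union of disjoint closed intervals of positive length. Their finite endpoints are exactly the roots of $P_J$ in $\Lambda_J$.
\item[(iii)] Every $\Lambda_J$ is bounded below, and exactly one is unbounded above.
\item[(iv)] If $j\in[n-1]\setminus I$ and $\Delta_{I,j}(\lambda)=0$, then $\lambda\in\Lambda_I$ if and only if $\lambda\in\Lambda_{I\cup\{j\}}$.
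\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $x^\emptyset=e_n$. If $J\neq\emptyset$, at least two coordinates of $x^J$ are basic polynomials, and they have no common real root. Up to sign, these coordinates are the maximal minors of $M_{J,J\cup\{n\}}$. So this matrix has full row rank.

(ii) A point of $\Lambda_J$ that is not a root of $P_J$ is interior. At a root in $\Lambda_J$, exactly one basic polynomial vanishes and it changes sign, while the others keep a common strict sign. Near such a root, $\Lambda_J$ is a one-sided neighborhood.

(iii) If $\lambda\in\Lambda_J$, then $x=x^J/e^\top x^J$ lies in $\Omega$ and $x^\top M(\lambda)x\geq0$. Hence $\lambda\geq\min_\Omega\rho$.

Now let $\lambda_0$ exceed all real roots of all $P_J$ and be so large that $M(\lambda_0)$ is PD. The linear complementarity problem
\begin{equation}\label{eq:lcp}
x_n=1,\qquad \min\{x_i,(M(\lambda_0)x)_i\}=0\quad(i<n)
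\end{equation}
has a PD matrix, and therefore a unique solution. The principal minors $x^J_n(\lambda_0)$ and $w^J_n(\lambda_0)$ are positive. So $\lambda_0\in\Lambda_J$ if and only if $x^J/x^J_n$ solves \eqref{eq:lcp}. No basic polynomial vanishes at $\lambda_0$, so by (i) this happens exactly when $J$ is the support in $[n-1]$ of the solution.

(iv) Since $w^I_j(\lambda)=0$, part (i) shows that $x^{I\cup\{j\}}(\lambda)$ is a nonzero multiple of $x^I(\lambda)$. The same multiple relates the two vectors $w$.
\end{proof}

\subsection{CPA}

The method is given in Algorithm \ref{alg:cpa}.

\begin{algorithm}[ht]
\caption{CPA for a nondegenerate pencil}\label{alg:cpa}
\begin{algorithmic}[1]
\STATE solve \eqref{eq:lcp}; set $J\leftarrow\{i<n:x_i>0\}$, $\lambda\leftarrow\lambda_0$, $d\leftarrow-1$;
\LOOP
\STATE move $\lambda$ to the next real root of $P_J$ in the direction $d$;
\IF{$x^J_n(\lambda)w^J_n(\lambda)=0$}
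\RETURN $\lambda$ and $x^J(\lambda)/e^\top x^J(\lambda)$;
\ENDIF
\STATE let $j<n$ be the index of the basic polynomial that vanishes at $\lambda$;
\STATE \textbf{pivot:} replace $J$ by its symmetric difference with $\{j\}$;
\STATE let $d\in\{-1,1\}$ point from $\lambda$ into $\Lambda_J$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Two comments may help to read it.
\begin{itemize}
\item The parameter $\lambda$ need not move monotonically. The new direction is the sign of $p'(\lambda)x^J_n(\lambda)$, where $p$ is the vanishing basic polynomial of the new set $J$.
\item The pair $A=\left[\begin{smallmatrix}-1&1\\-2&2\end{smallmatrix}\right]$, $B=I$ is used in \cite{Niu} to show that the Rayleigh quotient fails. Here CPA starts with $J=\{1\}$, $x^J=(1,\lambda+1)$ and $w^J=(0,\lambda^2-\lambda)$. It stops at the solution $\lambda=1$, $x=(1/3,2/3)$.
\end{itemize}

\begin{theorem}[Convergence theorem of CPA]\label{thm:cpa}
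Let $B$ be PD and $M$ nondegenerate. Then
\begin{itemize}
\item \textbf{(finite termination)} CPA returns a solution of \eqref{eq:aeicp} after a finite number $\pi(M)$ of pivots.
\item \textbf{(average number of pivots)} $SMS$ is nondegenerate for every signature $S$, and
\[
2^{-n}\sum_S\pi(SMS)\leq\frac{n(n-1)}2.
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(finite termination):}
A \emph{candidate} is a triple $(I,j,\lambda)$ with $j<n$, $I\subseteq[n-1]\setminus\{j\}$, $\lambda\in\R$ and $\Delta_{I,j}(\lambda)=0$. It is \emph{feasible} if $\lambda\in\Lambda_I$.

Form a finite graph with one edge for each interval of each $\Lambda_J$. By Lemma \ref{lem:path}(ii) and (iv), a feasible candidate gives an endpoint of one interval of $\Lambda_I$ and of one interval of $\Lambda_{I\cup\{j\}}$. Join these two edges there. Only one basic polynomial vanishes at an endpoint, so each endpoint is joined at most once.

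All other endpoints are vertices of degree one. By Lemma \ref{lem:path}(iii), exactly one of them is infinite. At each of the remaining ones $x^J_nw^J_n=0$, which gives a solution. The component of the infinite endpoint is thus a simple path ending at a solution, and CPA follows it. In particular, $\pi(M)$ is at most the number of feasible candidates.

\textbf{(average number of pivots):}
Replacing $M$ by $SMS$ replaces $x^J$ by $s_nSx^J$ and $w^J$ by $s_nSw^J$. The basic polynomials change only by signs. So nondegeneracy and the set of candidates do not depend on $S$. Since $\deg\Delta_{I,j}\leq|I|+1$, the number of candidates is at most
\[
(n-1)\sum_{k=0}^{n-2}\binom{n-2}{k}(k+1)=2^{n-2}\,\frac{n(n-1)}2.
\]

Fix a candidate $(I,j,\lambda)$. For $i\in[n-1]\setminus\{j\}$, let $p_i$ be the value at $\lambda$ of the basic polynomial of $I$ with index $i$. By nondegeneracy, all $p_i$ and $x^I_n(\lambda)$ are nonzero. Feasibility for $SMS$ requires each $s_ns_ip_i$ to have the sign of $x^I_n(\lambda)$. This determines $n-2$ signs from $s_n$, so it holds for at most four signatures. Summing over the candidates gives
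\[
\boxed{\sum_S\pi(SMS)\leq4\cdot2^{n-2}\,\frac{n(n-1)}2.}\qedhere
\]
\end{proof}

\section{CPA for solving \eqref{eq:aeicp} with arbitrary data}\label{sec:general}

After clearing denominators, we may assume that $A$ and $B$ are integer matrices. Let $L$ be their binary length, with one bit for each sign. An \emph{exact solution} gives $\lambda$ by an integer polynomial and an isolating interval, and gives each $x_i$ as a rational function of $\lambda$ with integer coefficients. An \emph{$\varepsilon$-solution} is a pair $(\lambda,x)$ with
\[
0\neq x\geq0,\qquad\|\min\{x,M(\lambda)x\}\|\leq\varepsilon\|x\|.
\]
Every exact solution for $(A+E,B)$ is an $\|E\|$-solution for $(A,B)$.

We use the following standard facts about integer polynomials whose degrees and coefficient lengths are $\poly(L)$ \cite{BPRbook}. Their real roots can be isolated, compared and approximated in polynomial time. The sign of one at a real root of another can be found in polynomial time. Nonzero roots, and nonzero values of one at a root of another, have modulus between $2^{-\poly(L)}$ and $2^{\poly(L)}$. In particular, $x^\top Bx\geq2^{-\poly(L)}$ on $\Omega$.

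\subsection{Rounding}

\begin{lemma}\label{lem:round}
There is a polynomial $p$ such that any rational $2^{-p(L)}$-solution can be converted in polynomial time into an exact solution of length $\poly(L)$.
\end{lemma}

\begin{proof}
Let $(\lambda,x)$ be an $\varepsilon$-solution with $x\in\Omega$, and let $w=M(\lambda)x$. Then $|x^\top w|\leq n\varepsilon(1+\|w\|_\infty)$. The lower bound on $x^\top Bx$ therefore gives $|\lambda|\leq R=2^{\poly(L)}$ when $p$ is large enough.

Put $J=\{i:w_i\leq x_i\}$. For a parameter $\mu$, consider the linear program that minimizes $r\in[0,1]$ subject to
\[
y\in\Omega,\quad M(\mu)y\geq-re,\quad (M(\mu)y)_i\leq r\ \ (i\in J),\quad y_i\leq r\ \ (i\notin J).
\]
At $\mu=\lambda$ its value is at most $\varepsilon$. Compute an optimal vertex there, together with $n+1$ independent active constraints that include $e^\top y=1$. Solving these equations for variable $\mu$ gives rational functions $y(\mu)$ and $r(\mu)$. In lowest terms their length is $\poly(L)$, independently of $\varepsilon$ and of the length of $\lambda$.

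Let $\mathcal F$ be the set of $\mu\in[-R,R]$ at which $(y(\mu),r(\mu))$ is defined and feasible. It contains $\lambda$. It is compact, since the functions are bounded on $\mathcal F$ and so no pole is a limit point. The minimum of $r$ on $\mathcal F$ is attained at a boundary point of $\mathcal F$ or, if $r$ is nonconstant, possibly at a root of $r'$. Each boundary point is $\pm R$ or a root of a constraint slack that is not identically zero.

These points form a list of polynomially many algebraic numbers of length $\poly(L)$. Hence the minimum is either zero or at least $2^{-\poly(L)}$. It is at most $\varepsilon$, so it is zero when $p$ is large enough. Testing the list yields $\mu\in\mathcal F$ with $r(\mu)=0$, and $(\mu,y(\mu))$ is an exact solution.
\end{proof}

\subsection{Perturbation}

Nondegeneracy consists of exponentially many conditions. One explicit perturbation enforces all of them. Define a pencil $T_\tau(\lambda)$ by
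\[
(T_\tau)_{ik}=(\lambda-i)\delta_{ik}-\tau\quad(k<n),\qquad (T_\tau)_{in}=\lambda+i .
\]

\begin{lemma}\label{lem:pert}
Let $D=2n^2(n+1)^2$. There is a polynomial $p$ such that $M+\tau^{D+1}T_\tau$ is nondegenerate whenever $0<\tau\leq2^{-p(L)}$.
\end{lemma}

\begin{proof}
Fix $J$. Let $\nu\in[2,n(n+1)]$ be the sum of the orders of the determinants whose product is $\pm P_J$. Let $\mathcal D_J$ be the discriminant of $P_J$, regarded as a binary form of degree $\nu$. This is a homogeneous integer polynomial of degree $\nu(2\nu-2)\leq D$ in the coefficients of the pencil. If it does not vanish, then $P_J$ is nonzero and has no multiple root.

For the pencil $T_\tau$, subtracting the last row of $\Delta_{I,j}$ from the other rows gives
\[
\Delta_{I,j}=\prod_{i\in I}(\lambda-i)\cdot\Big(\lambda+j+\tau\sum_{i\in I}\frac{i-j}{\lambda-i}\Big).
\]
The determinant formula for a rank-one update gives
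\[
x^J_n=\prod_{i\in J}(\lambda-i)\cdot\Big(1-\tau\sum_{i\in J}\frac1{\lambda-i}\Big).
\]
Both polynomials are monic of full degree and have simple roots at $\tau=0$. The roots of $\Delta_{I,j}$ are
\[
-j+O(\tau)\qquad\text{and}\qquad i+\tau\,\frac{j-i}{j+i}+O(\tau^2)\quad(i\in I).
\]
The roots of $x^J_n$ are $i+\tau+O(\tau^2)$ for $i\in J$. Each $j\in[n]$ occurs exactly once in \eqref{eq:basic}, and $(j-i)/(j+i)$ is less than $1$ and strictly increasing in $j$. So $P_J$ has $\nu$ distinct roots for small $\tau>0$. Hence $\mathcal D_J(T_\tau)\not\equiv0$.

By homogeneity, $\mathcal D_J(T_\tau)$ is the leading coefficient in $t$ of $\mathcal D_J(M+tT_\tau)\in\mathbb Z[t,\tau]$. The latter is therefore nonzero. Its degree in $\tau$ is at most $D$, so it stays nonzero after the substitution $t=\tau^{D+1}$. Its degree and coefficient lengths are $\poly(L)$, uniformly in $J$. It thus has no root in $(0,2^{-p(L)}]$ for a suitable $p$.
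\end{proof}

\subsection{The main theorem}

Adding the same perturbation to all the pencils $SMS$ would destroy the symmetry used in Theorem \ref{thm:cpa}. We therefore let the input determine the signs of the perturbation.

\begin{theorem}[Complexity of CPA]\label{thm:main}
There is a deterministic algorithm with the following properties, for all integer matrices $A,B$ of order $n$ with $B$ PD.
\begin{itemize}
\item \textbf{(exactness)} It returns an exact solution of \eqref{eq:aeicp} in $(1+\pi(A,B))\poly(L)$ bit operations, where $\pi(A,B)$ is its number of pivots.
\item \textbf{(average number of pivots)}
\[
2^{-n}\sum_S\pi(SAS,SBS)\leq\frac{n(n-1)}2.
\]
\end{itemize}
Consequently, its expected running time is $\poly(L)$ under every distribution on inputs of length at most $L$ that is invariant under all maps $(A,B)\mapsto(SAS,SBS)$.
\end{theorem}

\begin{proof}
Join $i<j$ by an edge if one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero. A solution for one connected component extends by zeros to a solution of the whole problem. The graph does not depend on $S$, so we may restrict to the component of $n$ and assume that the graph is connected. The case $n=1$ is trivial.

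Choose a spanning tree by a rule that depends only on the graph. There is a unique signature $R$ with $r_n=1$ such that, on each tree edge, the first nonzero one of the four entries of $(RAR,RBR)$ is positive. Put
\[
\widetilde M=RMR+\tau^{D+1}T_\tau,\qquad\tau=2^{-p(L)},
\]
with $p$ a sufficiently large polynomial. The algorithm runs CPA on $R\widetilde MR$, approximates the output by rationals, and applies Lemma \ref{lem:round} to $(A,B)$.

\textbf{(exactness):}
The pencil $R\widetilde MR$ is nondegenerate by Lemma \ref{lem:pert}. Its leading matrix is PD, and its solutions satisfy $|\lambda|\leq2^{\poly(L)}$ uniformly for small $\tau$. So CPA returns a $2^{\poly(L)}\tau$-solution for $(A,B)$, and Lemma \ref{lem:round} applies.

We may take $\lambda_0=2^{\poly(L)}$. A linear complementarity problem with a PD matrix, such as \eqref{eq:lcp}, is solvable in polynomial time \cite{KMY}. Each iteration computes $n+1$ minors of a fixed pencil of length $\poly(L)$ and compares their real roots. After the first move, $\lambda$ is always a root of such a minor. So the lengths do not grow along the path, and each iteration costs $\poly(L)$.

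\textbf{(average number of pivots):}
For the input $(SAS,SBS)$, the tree and $\tau$ are unchanged and $R$ becomes $s_nSR$. Thus $\widetilde M$ is unchanged, and CPA runs on $(SR)\widetilde M(SR)$. As $S$ ranges over all signatures, so does $SR$. Apply Theorem \ref{thm:cpa} to $\widetilde M$.
\end{proof}

\begin{remark}\label{rem:models}
For diagonal $B$, the theorem covers independent off-diagonal entries that are Gaussian or uniform on $[-1,1]$ (rounded symmetrically), or random signs. The diagonal, the sparsity pattern and the conditioning are arbitrary. The random matrices $A$ in the experiments of \cite{Niu} are sign-invariant. They are paired there with a fixed banded $B$, and that joint distribution is not covered.
\end{remark}

\section{Worst-case complexity of \eqref{eq:aeicp}}\label{sec:worst}

\subsection{The box problem}

Let $\Pi$ denote coordinatewise projection onto $[0,1]$. Let $Q\in\mathbb Q^{m\times m}$ have absolute row and column sums at most $1$, and let $q\in[-1,1]^m$ be rational. Given $\eta\in(0,1)$, consider finding $u\in\R^m$ with
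\begin{equation}\label{eq:box}
\|u-\Pi(u-Qu-q)\|\leq\eta\sqrt m.\tag{Box}
\end{equation}
Replacing $u$ by $\Pi(u-Qu-q)$ puts it in $[0,1]^m$ and at most doubles $\eta$. By padding, we may assume that $m$ is a square. We use three hardness results.
\begin{itemize}
\item[(H1)] \eqref{eq:box} is CLS-hard for symmetric $Q$, with $\eta$ written in binary.
\item[(H2)] \eqref{eq:box} is PPAD-hard for $\eta=c/\sqrt m$.
\item[(H3)] Given the PCP theorem for PPAD, \eqref{eq:box} is PPAD-hard for a constant $\eta$.
\end{itemize}
Statement (H1) is the theorem of \cite{FGHS2} on KKT points of quadratic programs over a box.

The other two restate results on generalized circuits. Such a circuit has $m$ nodes with values in $[0,1]$. Each node is the output of an arithmetic, comparison or Boolean gate with at most two inputs, and cycles are allowed. For a small constant tolerance $\varepsilon_0$, satisfying all gates is PPAD-hard, even with fan-out two \cite{Rub}. The \emph{PCP theorem for PPAD} states that, for small constants $\varepsilon_0,\delta_0>0$, satisfying all but a fraction $\delta_0$ of the gates is PPAD-hard. It was conjectured in \cite{BPR}, and a proof is given in the preprint \cite{PCP}. Here too the fan-out may be assumed bounded: at most $\delta_0m/2$ nodes have fan-out above $4/\delta_0$, and we can fix them to $0$.

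Gate $i$ is satisfied whenever $u_i$ is within $\varepsilon_0$ of $\Pi(\ell_i(u))$, for a suitable affine function $\ell_i$ of its inputs with coefficients $O(1/\varepsilon_0)$. Set $Qu+q=\theta(u-\ell(u))$ with a small constant $\theta>0$. For $u\in[0,1]^m$, each violated gate contributes a coordinate of modulus at least $\theta\varepsilon_0$ to the residual in \eqref{eq:box}. This gives (H2) and (H3).

As in \cite{GH}, we remove the upper bounds by doubling the variables and adding a penalty. For an integer $K\geq4$, let
\[
N=\begin{bmatrix}Q+KI&KI\\KI&KI\end{bmatrix},\qquad p=\begin{bmatrix}Ke-q\\Ke\end{bmatrix}.
\]
The entries of $p$ lie in $[K-1,K+1]$, and $z^\top Nz\geq(K-1)\|z\|^2$ for $z\geq0$.

\begin{lemma}\label{lem:penalty}
Let $z=(u,v)\geq0$ satisfy
\begin{equation}\label{eq:z}
\|z\|\leq3\sqrt m,\qquad\|\min\{z,Nz-p\}\|\leq\sqrt m/K.
\end{equation}
Then $u$ solves \eqref{eq:box} with $\eta=C/K$.
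\end{lemma}

\begin{proof}
Put $F=Qu+q$ and $b=K(u+v-e)$, so that $Nz-p=(F+b,b)$. Write $(r',r'')=\min\{z,Nz-p\}$ and set
\[
\bar u=u-r',\quad\bar v=v-r'',\quad\bar b=b-r'',\quad\bar F=F-r'+r'',\quad h=\bar u+\bar v.
\]
Then $\min\{\bar u,\bar F+\bar b\}=\min\{\bar v,\bar b\}=0$. Hence $\bar u$ is the projection of $\bar u-\bar F$ onto the box $[0,h]$.

We have $h-e=b/K-r'-r''$. If $h_i>0$, then $\bar b_i\in\{0,-\bar F_i\}$. If $h_i=0$, then $b_i\geq r_i''$ gives $1\leq|r_i'|+|r_i''|$. In both cases
\[
|h_i-1|\leq|F_i|/K+2|r_i'|+2|r_i''|.
\]
Since $\|F\|\leq4\sqrt m$, we get $\|h-e\|\leq C\sqrt m/K$. The claim follows because projection onto $[0,h]$ is $1$-Lipschitz both in its argument and in $h$.
\end{proof}

\subsection{An eigenvalue formulation of the box problem}

A direct homogenization of \eqref{eq:z} has sparse approximate eigenvectors that carry no information about \eqref{eq:box}. We exclude them with extra coordinates that detect every nonnegative vector.

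Let $d=2m$. Suppose that $W\in\mathbb Q^{kd\times d}$, $f\in\mathbb Q_+^{kd}$ and $\kappa\in(0,1]$ satisfy
\begin{equation}\label{eq:spread}
\|W\|\leq1,\qquad\|f\|\leq1,\qquad f^\top(W\xi)_+\geq\kappa\|\xi\|\quad\text{for all }\xi\geq0.
\end{equation}
Write $x=(t,y,a)\in\R\times\R^d\times\R^{kd}$ with $a=(a^1,\dots,a^k)$. With $\alpha=1/(16kK)$, define
\begin{equation}\label{eq:A}
Ax=\Big(\alpha f^\top a,\ \ \frac{t\,p}{\sqrt m}-Ny,\ \ \alpha W\xi-a\Big),\qquad\xi=y+a^1+\dots+a^k.
\end{equation}
Then $\|A\|\leq CK$.

\begin{proposition}\label{prop:embed}
There is an absolute constant $C_0$ with the following property. If $(\lambda,x)$ is an $\varepsilon$-solution for $(A,I)$ and $\varepsilon\leq(\kappa/(kK))^{C_0}$, then $t>0$ and $z=\sqrt m\,y/t$ satisfies \eqref{eq:z}.
\end{proposition}

\begin{proof}
Normalize $\|x\|=1$, and put $w=\lambda x-Ax$ and $r=\min\{x,w\}$. Then $w\geq r$, $\|r\|\leq\varepsilon$ and $\sum_i|x_iw_i|\leq\varepsilon(1+\|w\|)$. Since $x^\top w=\lambda-x^\top Ax$, it follows that
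\begin{equation}\label{eq:gap}
|\lambda|\leq CK,\qquad\sum_i|x_iw_i|\leq CK\varepsilon.
\end{equation}

We first bound $t$ from below. The $y$-block of $w\geq r$ gives $0\leq tp/\sqrt m\leq(\lambda I+N)y-r_y$, so $t\leq C\|y\|+\varepsilon$. By nonnegativity $\|(y,a)\|\leq\|\xi\|$. As $\|x\|=1$, we obtain $\|\xi\|\geq c$.

The $a$-block gives $\alpha(W\xi)_+\leq|\lambda+1|a+|r_a|$. By \eqref{eq:spread}, this implies $f^\top a\geq c\alpha\kappa/K$. The $t$-coordinate now gives $\lambda t\geq\alpha f^\top a-\varepsilon\geq c\alpha^2\kappa/K$. Hence
\[
\lambda>0,\qquad t\geq c\alpha^2\kappa/K^2.
\]
For large $C_0$, both $\varepsilon$ and the sum in \eqref{eq:gap} are therefore at most $\alpha t^2$.

We apply this bound to the three blocks in turn. The $y$-block gives
\[
(K-1)\|y\|^2\leq\sqrt2(K+1)\,t\|y\|+t^2,
\]
so $\|y\|\leq3t$. The $a$-block gives
\[
\|a\|^2\leq\alpha\|a\|\big(\|y\|+\sqrt k\|a\|\big)+t^2\leq\tfrac12\|a\|(3t+\|a\|)+t^2,
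\]
so $\|a\|\leq4t$. The $t$-coordinate gives $\lambda t^2\leq\alpha t\|a\|+\alpha t^2$, so $\lambda\leq5\alpha$.

Finally, $Nz-p=(\sqrt m/t)(w_y-\lambda y)$. Thus $\|z\|\leq3\sqrt m$ and
\[
\|\min\{z,Nz-p\}\|\leq\frac{\sqrt m}{t}\,(\varepsilon+\lambda\|y\|)\leq16\alpha\sqrt m\leq\frac{\sqrt m}K.\qedhere
\]
\end{proof}

\subsection{Completeness}

\begin{theorem}[Worst-case complexity]\label{thm:worst}
The following hold, with $B=I$ in every hardness statement.
\begin{itemize}
\item \textbf{(asymmetric problem)} Finding an exact solution of \eqref{eq:aeicp} is PPAD-complete. Finding an $n^{-C}$-solution when $\|A\|\leq1$ is already PPAD-hard.
\item \textbf{(symmetric problem)} Finding an exact solution of SEiCP is CLS-complete.
\item \textbf{(constant accuracy)} Given the PCP theorem for PPAD, there is an absolute constant $\varepsilon>0$ such that finding an $\varepsilon$-solution of \eqref{eq:aeicp} when $\|A\|\leq1$ is PPAD-hard under randomized reductions.
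\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(asymmetric problem):}
Let $F(x)=M(\rho(x))x$. On $\Omega$, the functions $\rho$ and $F$ and their first two derivatives are bounded by $2^{\poly(L)}$. Call $x\in\Omega$ \emph{$\delta$-balanced} if $F_j(x)\leq\min_iF_i(x)+\delta$ whenever $x_j>\delta$. Since $x^\top F(x)=0$, such a point satisfies $-2^{\poly(L)}\delta\leq\min_iF_i(x)\leq0$. So $(\rho(x),x)$ is a $2^{\poly(L)}\delta$-solution. By Lemma \ref{lem:round}, it suffices to find a $\delta$-balanced point for some $\delta=2^{-\poly(L)}$.

The projection of $x-F(x)$ onto $\Omega$ equals $(x-F(x)+\theta e)_+$ for a scalar $\theta$. If it is within $\delta/2$ of $x$, then $|\min\{x_i,F_i(x)-\theta\}|\leq\delta/2$ for all $i$, so $x$ is $\delta$-balanced. Finding a point with small displacement under a polynomial-time computable, $2^{\poly(L)}$-Lipschitz self-map of a polytope is in PPAD \cite{EY}. This proves membership.

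For hardness, \eqref{eq:spread} holds with $k=1$, $W=I$, $f=e/d$ and $\kappa=1/d$. Apply (H2), Lemma \ref{lem:penalty} and Proposition \ref{prop:embed} with $K=\lceil C/\eta\rceil$. Dividing $A$ by $CK$ gives $\|A\|\leq1$ and costs at most a factor $CK$ in the accuracy.

\textbf{(symmetric problem):}
Here $\nabla\rho=-2F/(x^\top Bx)$. Maximize $\rho$ locally on the grid $\Omega\cap h\mathbb Z^n$, with the moves $x\mapsto x+h(e_i-e_j)$. By Taylor's formula, every local maximum is $2^{\poly(L)}h$-balanced. Taking $h=2^{-\poly(L)}$ puts the problem in PLS, and hence in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ \cite{FGHS1}.

For hardness, let $Q$ be symmetric and put
\[
A=\begin{bmatrix}0&\delta p^\top\\\delta p&-N\end{bmatrix},\qquad\delta=\frac1{5Km}.
\]
A solution $x=(t,y)$ satisfies $\lambda t\geq\delta p^\top y$ and $(\lambda I+N)y\geq\delta tp$. The second inequality excludes $y=0$, and then the first gives $\lambda,t>0$. For $z=y/(\delta t)$, complementarity reads
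\[
\lambda=\delta^2p^\top z,\qquad\min\{z,(\lambda I+N)z-p\}=0.
\]
Thus $(K-1)\|z\|^2\leq p^\top z$, which gives $\|z\|\leq3\sqrt m$ and $\lambda\leq6Km\delta^2\leq1/(3K)$. So \eqref{eq:z} holds, and (H1) applies.

\textbf{(constant accuracy):}
By (H3) and the first reduction, it suffices to obtain \eqref{eq:spread} with constant $k$ and $\kappa$. We use the standard random embedding of $\ell_2$ into $\ell_1$ (cf.\ \cite{Kashin}).

Let $\Xi\in\R^{kd\times d}$ have independent uniform $\pm1$ entries. Then $\|\Xi\|\leq C\sqrt{kd}$ except with probability $e^{-ckd}$ \cite{Ver}. For a fixed unit vector $\xi$, the coordinates of $(\Xi\xi)_+$ are independent and uniformly subgaussian. Their means are at least $1/(2\sqrt2)$ by Khintchine's inequality. Hence $e^\top(\Xi\xi)_+\geq kd/4$ except with probability $e^{-ckd}$.

Under the norm bound, $\xi\mapsto e^\top(\Xi\xi)_+$ is $Ckd$-Lipschitz. Take a union bound over a net of the sphere with small constant mesh and at most $C^d$ points. If $k$ is a large constant, then with probability at least $3/4$ we have $e^\top(\Xi\xi)_+\geq kd\|\xi\|/8$ for all $\xi$. Let $W$ and $f$ be $\Xi$ and $e$ divided by $\lceil C\sqrt{kd}\rceil$.
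\end{proof}

\begin{remark}
\begin{itemize}
\item Adding $2I$ to $A$ only shifts $\lambda$. So hardness holds for PD matrices $A$ with condition number at most $3$.
\item Finding an approximate stationary point on a polytope is in PLS when the objective and its gradient are polynomial-time computable and $2^{\poly(L)}$-Lipschitz \cite{FGHS1}. Unless $\mathrm{PPAD}=\mathrm{CLS}$, no such formulation of \eqref{eq:aeicp}, DC or otherwise, can yield a solution from each of its $2^{-\poly(L)}$-stationary points.
\item An exact solution for $A+E$ is an $\|E\|$-solution for $A$. As for bimatrix games \cite{CDT}, this excludes polynomial smoothed complexity, unless PPAD has randomized polynomial-time algorithms. Given the PCP theorem, even noise of small constant spectral norm does not help.
\end{itemize}
\end{remark}

\section{CPA and hardness on biased orthants}\label{sec:bias}

Let the signs $s_i$ now be independent with mean $\beta$. Theorem \ref{thm:main} treats $\beta=0$, and Theorem \ref{thm:worst} treats $\beta=1$.

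\begin{theorem}[Threshold for the bias]\label{thm:bias}
The following hold.
\begin{itemize}
\item \textbf{(small bias)} For every $(A,B)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\pi(SAS,SBS)\leq n^2\exp(n\beta^2)/\delta^2.
\]
\item \textbf{(large bias)} Fix $\gamma>0$ and a rational $\beta=\beta(n)\in[n^{-1/2+\gamma},1/2]$, defined for large $n$ and computable in time $\poly(n)$. Suppose that a randomized polynomial-time algorithm finds, for every rational $A$, an exact solution for $(SAS,I)$ with probability at least $1/2$ over $S$ and its own coins. Then every problem in PPAD has a randomized polynomial-time algorithm.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(small bias):}
The density of $S$ with respect to the uniform distribution is $\prod_i(1+\beta s_i)$. Its second moment is $(1+\beta^2)^n\leq\exp(n\beta^2)$. The Cauchy--Schwarz and Markov inequalities and Theorem \ref{thm:main} give
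\[
\Pr(\pi>T)^2\leq\exp(n\beta^2)\,n^2/(2T).
\]

\textbf{(large bias):}
Take an instance from (H2), and choose $n=\poly(m)$ so that Lemma \ref{lem:bias} below applies. The assumed algorithm then solves \eqref{eq:box} with probability at least $1/4$. The answer can be checked, so the trial can be repeated.
\end{proof}

It remains to prove the lemma. Its idea is that a block of many more than $\beta^{-2}$ coordinates computes an absolute value, whichever signs it receives in a typical draw.

\begin{lemma}\label{lem:bias}
There is an absolute constant $C_1$ with the following property. Given an instance of \eqref{eq:box}, a rational $\beta\in(0,1/2]$ and $n$ with $n\beta^2\eta^2\geq C_1m\log(2m)$, one can sample a rational matrix $A$ of order $n$ in polynomial time, independently of $S$. With probability at least $3/4$ over $A$ and $S$, every exact solution for $(SAS,I)$ yields a solution of \eqref{eq:box} in polynomial time.
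\end{lemma}

\begin{proof}
\textbf{(construction):}
We specify $(Ax)_i=d_ix_i+b_i$ by numbers $d_i$ and linear forms $b_i=b_i(x)$. After multiplication by $S$, a solution is a vector $x\neq0$ with $s_ix_i\geq0$, $s_iw_i\geq0$ and $x_iw_i=0$, where $w_i=(\lambda-d_i)x_i-b_i$. Consequently,
\begin{equation}\label{eq:unit}
s_ib_i>0\ \Rightarrow\ \lambda>d_i,\qquad\qquad\lambda>d_i\ \Rightarrow\ x_i=\frac{b_i+s_i|b_i|}{2(\lambda-d_i)}.
\end{equation}

Let $\ell=\lfloor n/(4m+4)\rfloor$. Choose disjoint blocks $G_0,G_1^\pm,\dots,G_m^\pm$ of $2\ell$ indices each. Call the remaining indices \emph{sources}; there are at least $2\ell$ of them. Let $\sigma$ be the sum of the source coordinates of $x$, and let $o(G)=(\beta\ell)^{-1}\sum_{i\in G}x_i$. Define the linear forms
\[
t=o(G_0),\qquad u_j=\tfrac12\big(t+o(G_j^+)-o(G_j^-)\big),\qquad v=u-Qu-tq,
\]
\[
z(G_0)=\sigma,\qquad z(G_j^+)=v_j,\qquad z(G_j^-)=v_j-t.
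\]
In each block $G$, put $b_i=z(G)$ for half of the indices and $b_i=-z(G)$ for the others. For every source put $b_i=g^\top x$.

Draw the entries of $g$ independently and uniformly from $2^{-8n}\{1,\dots,2^{3n}\}$. Draw the $d_i$ in the same way from $2^{-4n}\{1,\dots,2^{3n}\}$, and add $1$ to $d_i$ at each source.

\textbf{(good event):}
Let $A_0$ be the matrix $A$ with $g$ replaced by $0$, and let $\zeta=c\eta$ with $c$ small. We require that
\begin{itemize}
\item[(a)] every principal submatrix of $A_0$ has distinct eigenvalues;
\item[(b)] $g$ is orthogonal to none of their real eigenvectors, extended by zeros;
\item[(c)] both signs occur among the sources, and the mean sign in each block is within $\beta\zeta$ of $\beta$.
\end{itemize}
The discriminant of each principal characteristic polynomial has degree at most $n^2$ in the $d_i$. It is not identically zero, by Gershgorin's theorem for widely separated $d_i$. By the Schwartz--Zippel lemma, (a) fails with probability at most $n^22^{-2n}$. Given (a), there are at most $n2^n$ eigenlines, so (b) fails with probability at most $n2^{-2n}$. By Hoeffding's inequality, (c) fails with probability at most
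\[
2(3/4)^{2\ell}+2(2m+1)\exp(-\ell\beta^2\zeta^2).
\]
For large $C_1$, all three conditions hold with probability at least $3/4$.

\textbf{(decoding):}
Let $(\lambda,x)$ be a solution, with support $J$. If $g^\top x=0$, then $x_J$ is an eigenvector of $(A_0)_{JJ}$, contrary to (b). So by (c), some source has $s_ib_i>0$, and \eqref{eq:unit} gives $\lambda>1$.

We may now sum the second formula of \eqref{eq:unit} over a block. There $1/(\lambda-d_i)=(1+O(2^{-n}))/\lambda$ and $\sum_ib_i=0$. With (c), this gives
\[
o(G)=(1+\theta_G)\,|z(G)|/\lambda,\qquad|\theta_G|\leq\zeta+C2^{-n}/\beta\leq2\zeta.
\]
In particular $0\leq t\leq2|\sigma|$, and
\begin{equation}\label{eq:clip}
2u_j=t+\frac{|v_j|-|v_j-t|}{\lambda}+O\big(\zeta(\|v\|_\infty+t)\big).
\end{equation}
Since $\|v\|_\infty\leq2\|u\|_\infty+t$ and $\zeta$ is small, it follows that $\|u\|_\infty\leq2t$ and $\|v\|_\infty\leq5t$. By \eqref{eq:unit}, every block coordinate has modulus at most $C|\sigma|$.

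Hence some source coordinate is nonzero. Scale $x$ so that the largest one in modulus, say $x_i$, has modulus $1$. Then $\|x\|_1\leq Cn^2$ and $|g^\top x|\leq Cn^22^{-5n}$. Each source $j$ in the support satisfies $(\lambda-d_j)x_j=g^\top x$. For $j=i$ this gives $|\lambda-d_i|\leq Cn^22^{-5n}$, so $\lambda=1+O(2^{-n})$.

By (a), the source values $d_j$ are distinct, so they differ by at least $2^{-4n}$. Thus $|x_j|\leq Cn^22^{-n}$ for every source $j\neq i$. It follows that $\sigma\neq0$, and so $t>0$.

Put $\hat u=u/t$. Since $\Pi(r)=(1+|r|-|r-1|)/2$, dividing \eqref{eq:clip} by $2t$ gives
\[
\boxed{\|\hat u-\Pi(\hat u-Q\hat u-q)\|_\infty\leq C\zeta\leq\eta/2.}
\]
A rational approximation of $\hat u$ solves \eqref{eq:box}.
\end{proof}

\section{Conclusions}

A single pivoting algorithm solves every instance of \eqref{eq:aeicp} exactly and needs at most $n(n-1)/2$ pivots on average over the orthants. The worst case is PPAD-complete, and hardness already appears when the signs have bias $n^{-1/2+\gamma}$. The gap between the symmetric and asymmetric problems emphasized in \cite{Niu} is the gap between CLS and PPAD. Only the statements about constant accuracy depend on \cite{PCP}.

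Our bounds concern exact arithmetic, and the behavior of CPA in floating point remains to be studied. It is also open whether the expected number of pivots is polynomial for random $A$ and a fixed nondiagonal $B$, as in Remark \ref{rem:models}, and whether the reduction for constant accuracy can be made deterministic.

\end{document}
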